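# Universality of the entropy regions of Markov trees with four leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the closed entropy region of any number of random variables is a linear image of a face of the closed entropy region of a Markov tree with four leaves. Three legs of the tree have a fixed length, and only the fourth grows with the number of variables. The main step is to encode every closed entropy region in the conditional entropies of 82 random variables along a single Markov chain. The encodings have linear error bounds, so they also transfer unconditional information inequalities. Four leaves are necessary, since trees with at most three leaves are known to have polyhedral regions.

*Keywords:* Markov random field, Markov tree, almost entropic polymatroid, information inequality

*Classification:* 94A17, 62B10, 05B35

## 1. INTRODUCTION

Many problems in information theory ask which joint entropies are possible for random variables obeying given conditional independences. Without constraints, this is the problem of describing the closed entropy region $\bar\Gamma^*_n$. This cone is not polyhedral for $n\ge4$ [11]. Membership in it is undecidable when $n$ varies [14], and validity of linear inequalities is undecidable even for a fixed large $n$ [4].

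One may hope that a sparse Markov structure removes the difficulty. Chan, Chen and Yeung [2] replace entropy functions by polymatroids, and describe the polymatroids of a Markov random field (MRF) by vanishing atoms and a minimal list of inequalities. For Markov chains nothing is lost by this replacement [7]. Ke and Chen [8] determined all graphs for which nothing is lost. Among trees, these are the ones with at most three leaves.

Much less is known about the remaining graphs. The leaves of a Markov tree can have any joint distribution, so a tree with $n$ leaves is at least as complicated as $\bar\Gamma^*_n$. For a tree with four leaves this argument stops at $n=4$: the subfield construction of [2, 16] never produces a complete graph on five vertices. This leads to the following question.

> *How much of the unconstrained entropy problem survives in a Markov tree with a bounded number of leaves?*

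We show that all of it does. Say that a cone *encodes* $\bar\Gamma^*_n$ if $\bar\Gamma^*_n$ is a linear image of one of its faces, with a linear error bound off the face (Definition 2). For every $n\ge2$, each of the following cones encodes $\bar\Gamma^*_n$.

- The cone of conditional entropies of 82 random variables along one Markov chain of length less than $n2^n$ (Theorem 1). This length is optimal up to a factor $O(n)$.
- The closed entropy region of the tree with four legs of lengths $c,c,c$ and $c+n2^n$, where $c$ is an absolute constant (Theorem 2).
- The closed entropy region of any connected graph that has at least $2n(n2^n+1)$ vertices and a subtree with 164 leaves (Theorem 4).

Together with [4], this gives a fixed tree with four leaves whose linear information inequalities are undecidable. Alphabets are finite but unbounded throughout.

The passage from three to four has precedents. Harremoës [6] considered it for non-Shannon inequalities on distributive lattices. Billey and Vakil [1] showed that the relative positions of four flags of subspaces can be very complicated; their arguments use intersections of subspaces, which random variables do not have. The papers [4, 13] establish computational universality for a fixed entropy cone. Such a cone cannot have every $\bar\Gamma^*_n$ as a linear image, for reasons of dimension, and those results do not concern trees with few leaves. The device of two alternating frames joined by difference variables, used in Section 3.1, also appears in [4].

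Section 2 collects the tools. Section 3 proves the two encodings and classifies trees. Section 4 treats general graphs and information inequalities.

## 2. BACKGROUND AND PRELIMINARIES

A polymatroid is *almost entropic* if it is a limit of entropy functions of finitely valued random variables. We write $H$ for the polymatroid under discussion and $I(A\wedge B|C)$ for its conditional mutual information. Any subset of the ground set is called a *variable*, and a tuple of variables stands for their union. We write

- $A\le B$ if $H(A|B)=0$;
- $A\equiv B$ if $A\le B$ and $B\le A$;
- $A\perp B\,|\,C$ if $I(A\wedge B|C)=0$.

Each of these relations says that certain conditional mutual informations vanish. A statement holds *given $Q$* if it holds in the contraction $H(\,\cdot\,|Q)$.

**Definition 1.** For a graph $\mathcal G$, let $\bar\Gamma^*(\mathcal G)$ be the closed convex cone generated by the entropy functions of random variables with the global Markov property on $\mathcal G$.

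For $k,T\ge1$, let $\Sigma_{k,T}$ be the cone of arrays
$$\big(H(Y_S|F_t):\ S\subseteq\{1,\dots,k\},\ 1\le t\le T\big),\qquad F_t=(\Phi_t,\dots,\Phi_T),$$
where $H$ ranges over the almost entropic polymatroids on $Y_1,\dots,Y_k,\Phi_1,\dots,\Phi_T$.

Thus $\Sigma_{k,T}$ describes $k$ variables observed along the Markov chain $F_1\to\dots\to F_T$.

**Definition 2. (Encoding)** A convex cone $\mathcal K$ *encodes* a convex cone $\mathcal L$ if there are a linear map $\pi$ and a linear functional $\delta$, both rational, such that

1. for every $g\in\mathcal K$ there is $h\in\mathcal L$ with $\|\pi(g)-h\|_\infty\le\delta(g)$;
2. every $h\in\mathcal L$ equals $\pi(g)$ for some $g\in\mathcal K$ with $\delta(g)=0$.

In particular, $\delta\ge0$ on $\mathcal K$, and $\pi$ maps the face $\{\delta=0\}$ onto $\mathcal L$.

**Lemma 1.** Encoding is transitive.

*Proof.* Let $(\pi_1,\delta_1)$ encode $\mathcal L$ in $\mathcal K$, and let $(\pi_2,\delta_2)$ encode $\mathcal M$ in $\mathcal L$. Take $\pi=\pi_2\pi_1$ and $\delta=\delta_2\pi_1+C\delta_1$, where the integer $C$ is at least the sum of the operator norms of $\pi_2$ and $\delta_2$. The triangle inequality gives property 1, and property 2 is immediate. □

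We use four known facts.

**(F1)** Almost entropic polymatroids form a closed convex cone [15]. They are preserved by restriction, by contraction, and by adding an element equivalent to a set of old elements.

**(F2)** *Copy lemma* [5, 17]. An almost entropic polymatroid on $\Omega$, with $s\subseteq\Omega$, has an almost entropic extension by a copy $\Omega'$ of $\Omega$. The copy has the same entropies as $\Omega$, each element of $s$ is equivalent to its copy, and $\Omega\perp\Omega'\,|\,s$.

**(F3)** *Tightening* [12]. Subtracting $H(e|\Omega\setminus e)$ from the value of every set containing the element $e$ preserves almost entropicity.

**(F4)** *Group approximation* [3]. Every almost entropic polymatroid is a limit of functions $r^{-1}H$, where $H$ is the entropy function of the cosets $\gamma G_j$ of a uniform element $\gamma$ of a finite group $G$. These variables are uniform, so their alphabets have size $2^{O(r)}$.

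**Lemma 2. (Import)** Let $Q\perp s$ in an almost entropic polymatroid on $\Omega$. There is an almost entropic extension in which every variable $Z$ has a counterpart $Z^\circ$, such that the joint entropies of the elements of $s$ and the counterparts equal those of the elements of $s$ and the originals given $Q$.

*Proof.* Copy $\Omega$ over $s$. Then $I(Q'\wedge\Omega)=I(Q'\wedge s)+I(Q'\wedge\Omega|s)=0$. Hence contracting $Q'$ leaves the polymatroid on $\Omega$ unchanged. Take the copies as counterparts. □

The next lemma is a known consequence of the Ahlswede–Körner lemma [10].

**Lemma 3. (Common information)** Suppose that, in an almost entropic polymatroid, any two of $A,B,C$ are independent given the third. In some almost entropic extension there is a variable $W$ with $W\le A$, $W\le B$, $W\le C$ and $A\perp B\,|\,W$.

*Proof.* Adjoin a copy of $C$ over $(A,B)$ as a single element, and tighten it to obtain $W$. Then
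$$H(W|A)=I(B\wedge C|A),\quad H(W|B)=I(A\wedge C|B),\quad I(A\wedge B|W)=I(A\wedge B|C).$$
Moreover, $H(W|C)\le H(W|A)+H(W|B)+I(A\wedge B|C)$. □

The operations in these two proofs can be performed whether or not the hypotheses hold. Fix a finite sequence of the operations in (F1)–(F3). A *history* is a sequence of polymatroids related by the linear equations that describe these operations. Every almost entropic polymatroid begins a history whose members are all almost entropic.

**Lemma 4. (Error bound)** Let $\Delta$ be a sum of conditional mutual informations in a history. If a linear functional $\lambda$ vanishes on all histories with $\Delta=0$, then there is an integer $C$ with $|\lambda|\le C\Delta$ on all histories.

*Proof.* The histories form a polyhedral cone on which $\Delta\ge0$. Choose $C$ so that the bound holds on each of its finitely many generators. □

Our deductions from $\Delta=0$ use only a fixed sequence of operations and Shannon inequalities, so Lemma 4 applies to them.

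## 3. ENCODING OF ENTROPY REGIONS

### 3.1. A single Markov chain

We will describe many variables by one variable and a shift. Since a chain can only discard information, we will store many independent copies of this description and discard them in a controlled order.

**Definition 3. (Systems and tracks)** A *system* is a tuple of seven variables $s=(X,X',D,D',M,U,K)$. It is *regular* if $M\le X$, $D\perp X'$ and $D'\perp X$.

A *track* of length $j$ of $s$ is a sequence $M_0,M_0',M_1,\dots,M_{j-1}',M_j$ with $M_0\equiv M$ and
$$M_i\le X,\qquad M_i'\le X',\qquad (M_i,D)\equiv(M_i',D),\qquad (M_i',D')\equiv(M_{i+1},D').$$
For a binary word $w=w_0\cdots w_{\ell-1}$, put $S(w)=\{i:w_i=1\}$. For $|w|\le j$ and $i\le j$, define
$$\psi_s(w)=H(M_{|w|}\,|\,U,K,M_{S(w)}),\qquad \varphi_s(i)=H(M_i|U).$$

**Lemma 5.** Any two tracks of a regular system are termwise equivalent as far as both are defined.

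*Proof.* Suppose $M_i\equiv N_i$ for two tracks. Then $(M_i',D)\equiv(N_i',D)$. Since $(M_i',N_i')\le X'$ and $X'\perp D$, conditioning on $D$ has no effect on these variables. Hence $M_i'\equiv N_i'$. The same argument with $D'$ and $X$ gives $M_{i+1}\equiv N_{i+1}$. □

**Lemma 6.** Let $h$ be almost entropic on $\{0,\dots,n-1\}$, and let $T\ge n-1$. Some almost entropic polymatroid contains a regular system, with $K$ empty, and a track of length $T+1$ such that
$$H(M_S|U)=h(S)\quad(S\subseteq\{0,\dots,n-1\}),\qquad M_j\le U\quad(n\le j\le T+1).$$

*Proof.* First let $h$ be the entropy function of $\zeta_0,\dots,\zeta_{n-1}$, with values in $\mathbb Z_q$. Take indices modulo $T+2$, and put $\zeta_j=0$ for the other indices. Let all $V_j,V_j'$ be uniform on $\mathbb Z_q$, independent of each other and of $\zeta$. Set
$$X=V,\quad X'=V',\quad D=V'-V,\quad D'=(V_{j+1}-V'_j)_j,\quad U=\zeta-V,$$
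and $M_j=V_j$, $M_j'=V_j'$, $M=M_0$. This is a regular system with a track. The variable $U$ is independent of $\zeta$, and $V_j\equiv\zeta_j$ given $U$.

For general $h$, apply this to the approximations in (F4). Since $\log q=O(r)$, the entropies divided by $r$ are bounded, and a subsequence converges. □

If $M,M',M^+$ is a track of length one of $s$, define the shifted systems
$$\sigma_0s=(X,X',D,D',M^+,U,K),\qquad \sigma_1s=(X,X',D,D',M^+,U,(K,M)).$$
A variable $E$ *links* two systems if it is independent of each of them and, given $E$, their corresponding entries are equivalent.

**Definition 4. (Doubling)** Let $\varepsilon\in\{0,1\}$. A system $s^*$ is an *$\varepsilon$-doubling* of $s$, witnessed by variables $M',M^+,E^1,E^2$ and systems $s^1,s^2$, if

1. $s$ and $s^*$ are regular, and $M,M',M^+$ is a track of $s$;
2. $s^1\perp s^2$, and each entry of $s^*$ is equivalent to the pair of corresponding entries of $s^1$ and $s^2$;
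3. $E^1$ links $s$ and $s^1$, and $E^2$ links $\sigma_\varepsilon s$ and $s^2$.

This is a fixed finite list of conditional independences. Nevertheless, it controls tracks of every length.

**Proposition 1.** In an almost entropic polymatroid, let $s^*$ be an $\varepsilon$-doubling of $s$, and let $s^*$ have a track of length $j$. Then $s$ has a track of length $j+1$ in some almost entropic extension. For $|w|\le j$ and $i\le j$,
$$\psi_{s^*}(w)=\psi_s(w)+\psi_s(\varepsilon w),\qquad \varphi_{s^*}(i)=\varphi_s(i)+\varphi_s(i+1).\tag{1}$$

*Proof.* Given $s^2$, the entries of $s^*$ and $s^1$ are equivalent, so the track of $s^*$ is a track of $s^1$. Since $s^2\perp s^1$, Lemma 2 yields an unconditional track $\tau^1$ of $s^1$. In the same way we obtain a track $\tau^2$ of $s^2$.

The termwise pairs of $\tau^1$ and $\tau^2$ form a track of $s^*$. By Lemma 5, it is equivalent to the given one. The terms of $\tau^1$ and $\tau^2$ are functions of the independent systems $s^1$ and $s^2$. Therefore
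$$\psi_{s^*}=\psi_{s^1}+\psi_{s^2},\qquad \varphi_{s^*}=\varphi_{s^1}+\varphi_{s^2}.$$

Since $E^1\perp s^1$, conditioning on $E^1$ changes no joint entropy of $s^1$ and $\tau^1$. Given $E^1$, the sequence $\tau^1$ is a track of $s$. Since also $E^1\perp s$, Lemma 2 yields an unconditional track of $s$ with $\psi_s=\psi_{s^1}$ and $\varphi_s=\varphi_{s^1}$.

Likewise, $E^2$ and $\tau^2$ yield a track of $\sigma_\varepsilon s$ with values $\psi_{s^2}$ and $\varphi_{s^2}$. Prefixing $M,M'$ to it gives a track of $s$ of length $j+1$. By Lemma 5, this extends the track obtained from $\tau^1$. Finally, the definitions give $\psi_{\sigma_\varepsilon s}(w)=\psi_s(\varepsilon w)$ and $\varphi_{\sigma_\varepsilon s}(i)=\varphi_s(i+1)$. □

Repeated doubling mixes the values of $\psi$. To separate them, we use products of the kind appearing in the Magnus expansion [9]. For a binary sequence $\varepsilon_1,\dots,\varepsilon_T$ and noncommuting symbols $x_0,x_1$, write
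$$p_t=(1+x_{\varepsilon_1})\cdots(1+x_{\varepsilon_t})=\sum_w c_t(w)x_w,\qquad p_0=1.$$

**Lemma 7.** For $n\ge2$, there is a sequence with $n-1\le T<n2^n$ such that the vectors $(c_t(w))_{|w|<n}$, $0\le t\le T$, span $\mathbb Q^{2^n-1}$.

*Proof.* Work in the algebra in which all words of length $n$ are zero. It is spanned by the products of at most $n-1$ factors $1+x_0$ or $1+x_1$, and each $p_t$ is invertible in it. Hence, if $p_0,\dots,p_t$ do not yet span, appending at most $n-1$ letters enlarges their span. This is needed at most $2^n-2$ times. Words of length $n-1$ must occur, so $T\ge n-1$. □

We also need links between independent copies of an arbitrary polymatroid.

**Lemma 8.** Let $\xi$ be an almost entropic polymatroid, $\mathcal C$ a finite set, and $\mathcal E$ a finite list of pairs of distinct members of $\mathcal C$. There is an almost entropic polymatroid containing independent copies $\xi^a$, $a\in\mathcal C$, and variables $E_e$, $e\in\mathcal E$, with the following properties.

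1. For $e=(a,b)$, the variable $E_e$ is independent of $\xi^a$ and of $\xi^b$. Given $E_e$, corresponding elements of $\xi^a$ and $\xi^b$ are equivalent.
2. For any family of disjoint pairs in $\mathcal E$, the triples $(\xi^a,\xi^b,E_e)$ and the remaining copies are mutually independent.

*Proof.* Suppose first that $\xi=(\gamma G_j)_j$ as in (F4), and put $G_*=\bigcap_jG_j$. Choose the copies independently and uniformly in $G/G_*$. Given the copies, choose the $E_e$ independently, with $E_e$ uniform among the elements of $G$ that carry $\xi^a$ to $\xi^b$. Then $E_e$ is uniform on $G$ given either $\xi^a$ or $\xi^b$ alone. Both properties follow.

Now tighten every $E_e$. This subtracts $\log|G_*|$ for each $E_e$ in a set, so it preserves both properties. The total entropy becomes $|\mathcal C|H(\xi)$. We can therefore normalise and pass to a subsequential limit in (F4). □

**Theorem 1. (One chain is universal)** For every $n\ge2$ there is $T<n2^n$ such that $\Sigma_{82,T}$ encodes $\bar\Gamma^*_n$.

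*Proof.* Fix $\varepsilon_1,\dots,\varepsilon_T$ as in Lemma 7.

*The conditions.* We divide the 82 variables as follows.

- For each parity $p\in\{0,1\}$ there is a system with its own variables $M',M^+$. This uses $2\cdot9$ variables.
- For each $(p,\varepsilon)\in\{0,1\}^2$ there are two systems $s^1,s^2$ and two variables $E^1,E^2$. This uses $4\cdot16$ variables.

Write $s_t$ for the system of parity $t\bmod2$. Consider these conditions:

**(A)** For $1\le t\le T$, given $F_t$, the system $s_t$ is an $\varepsilon_t$-doubling of $s_{t-1}$. The witnesses are the variables $M',M^+$ of $s_{t-1}$ and the variables indexed by $(t\bmod2,\varepsilon_t)$.

**(B)** For $1\le t<T$, we have $s_t\perp F_t\,|\,F_{t+1}$.

Let $\Delta$ be the sum of the conditional mutual informations expressing (A) and (B). It is a linear function of the array in Definition 1. So are
$$\ell_t=H(M|U,K,F_t),\qquad \lambda_t=H(M|U,F_t),\qquad 0\le t\le T,$$
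where $M,U,K$ are taken from $s_t$, and $F_0=F_1$.

*Decoding.* Suppose $\Delta=0$. Given $F_T$, the system $s_T$ has a track of length zero. Assume that $s_t$ has a track of length $T-t$ in an extension of the contraction by $F_t$. By (A) and Proposition 1, $s_{t-1}$ has a track of length $T-t+1$ in a further extension.

If $t>1$, now contract $F_{t-1}$. The terms of the new track are functions of $s_{t-1}$. By (B), the contraction changes no joint entropy of $s_{t-1}$ and its track, so the induction continues.

We end with an almost entropic polymatroid in which $s_0$ has a track $M_0,\dots,M_T$. Denote its values by $\psi$ and $\varphi$. At stage $t$, the values of $s_t$ at the empty word and at $i=0$ are $\ell_t$ and $\lambda_t$. Iterating (1) therefore gives
$$\ell_t=\sum_wc_t(w)\psi(w),\qquad \lambda_t=\sum_i\binom ti\varphi(i).\tag{2}$$
By binomial inversion,
$$\varphi(i)=a_i,\qquad\text{where }a_i:=\sum_{t\le i}(-1)^{i-t}\binom it\lambda_t.$$

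Suppose in addition that $\varphi(i)=0$ for $n\le i\le T$. Since $0\le\psi(w)\le\varphi(|w|)$, only words shorter than $n$ contribute to (2). By Lemma 7, the values $\psi(w)$ with $|w|<n$ are fixed rational combinations of the $\ell_t$.

The function
$$h(S)=H(M_S|U,K),\qquad S\subseteq\{0,\dots,n-1\},$$
is almost entropic. By the chain rule, each $h(S)$ is a sum of values $\psi(w)$ with $|w|<n$. Thus $h=\pi(g)$, where $g$ is the array and $\pi$ is a fixed rational linear map.

Now drop both assumptions and perform the same operations. We still obtain an almost entropic $h$. Two applications of Lemma 4 give
$$|\varphi(i)-a_i|\le C_1\Delta,\qquad \|\pi(g)-h\|_\infty\le C_2\Big(\Delta+\sum_{i=n}^T\varphi(i)\Big).$$
Property 1 of Definition 2 therefore holds with
$$\delta=C_2\Big((1+TC_1)\Delta+\sum_{i=n}^Ta_i\Big).$$

*Realisation.* Given $h\in\bar\Gamma^*_n$, let $\xi$ be the polymatroid of Lemma 6. For $|w|\le T$, consider its system
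$$s[w]=(X,X',D,D',M_{|w|},U,M_{S(w)}).$$
Using the track $M_{|w|},M'_{|w|},M_{|w|+1}$, we have $\sigma_\varepsilon s[w]=s[w\varepsilon]$.

Let $\mathcal W_t$ be the multiset in which $w$ has multiplicity $c_t(w)$. Then
$$\mathcal W_t=\mathcal W_{t-1}+\mathcal W_{t-1}\varepsilon_t.\tag{3}$$
In particular, these multisets increase with $t$. We can therefore choose finite sets
$$\mathcal C_0\subseteq\mathcal C_2\subseteq\cdots,\qquad \mathcal C_1\subseteq\mathcal C_3\subseteq\cdots,$$
with the two families disjoint, and label their members by words so that $\mathcal C_t$ has label multiset $\mathcal W_t$.

Fix $(p,\varepsilon)$, and let $t_1<\dots<t_u$ be the times of parity $p$ with $\varepsilon_t=\varepsilon$. We claim that there are injections $f_1,f_2:\mathcal C_{t_u-1}\to\mathcal C_{t_u}$ with disjoint images, such that $f_1$ preserves labels, $f_2$ appends $\varepsilon$ to labels, and
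$$\mathcal C_t=f_1(\mathcal C_{t-1})\sqcup f_2(\mathcal C_{t-1})\qquad(t=t_1,\dots,t_u).\tag{4}$$
For $t_1$, this is (3). For later times, subtract (3) at $t_{i-1}$ from (3) at $t_i$. It follows that, if $\mathcal C_{t_i-1}\setminus\mathcal C_{t_{i-1}-1}$ has label multiset $\mathcal V$, then $\mathcal C_{t_i}\setminus\mathcal C_{t_{i-1}}$ has label multiset $\mathcal V+\mathcal V\varepsilon$. So the two injections extend, proving the claim.

Apply Lemma 8 to $\mathcal C=\bigcup_t\mathcal C_t$ and all pairs $(a,f_1a)$ and $(a,f_2a)$. A copy $\xi^a$ with label $w$ carries the system $s[w]$ and the variables $M'=M'_{|w|}$, $M^+=M_{|w|+1}$. Define the variables of the array as follows.

- The system of parity $p$, with its $M',M^+$, collects these variables entrywise over all copies of that parity.
- For each $(p,\varepsilon)$ and $i=1,2$, the system $s^i$ collects the systems of the copies in the image of $f_i$. The variable $E^i$ collects the variables $E_{(a,f_ia)}$. If $(p,\varepsilon)$ occurs at no time, these variables are empty.
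- The variable $F_t$ consists of all copies outside $\mathcal C_{t-1}\cup\mathcal C_t$.

The $F_t$ decrease with $t$. The copies in $F_t$ but not in $F_{t+1}$ have the parity of $t+1$, so (B) holds.

At time $t$, the pairs used by $E^i$ are disjoint. By (4), each of them has both members in $\mathcal C_{t-1}\cup\mathcal C_t$ or both members in $F_t$. Pairs of the second kind are independent of the other copies and have no effect given $F_t$. For pairs of the first kind, the linking conditions hold by Lemma 8. The other conditions in (A) hold copy by copy, by Lemma 6 and (4). Independence then gives (A).

Finally, additivity over the copies in $\mathcal C_t$ gives (2), with $\psi$ and $\varphi$ taken from $\xi$. Hence $a_i=0$ for $i\ge n$, $\delta=0$ and $\pi(g)=h$. □

**Remark 1.** The dimension of $\Sigma_{k,T}$ is at most $2^kT$, while that of $\bar\Gamma^*_n$ is $2^n-1$. For fixed $k$, an encoding therefore needs $T=\Omega(2^n)$.

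### 3.2. Trees with four leaves

Let $\mathbb T(l_1,l_2,l_3,l_4)$ consist of a centre and four paths, called legs, with $l_1,\dots,l_4$ further vertices. Let $\mathcal G$ contain this tree as a minor, and choose one vertex in each branch set. On each leg, the sets of the outermost $1,2,\dots$ chosen vertices form a nested sequence of variables.

Conversely, suppose we are given four nested sequences of random variables that fit on the legs. Place each sequence on a leg, with its largest member nearest the centre, and place all the variables at the centre. Repeat each variable throughout its branch set, and put constants on unused vertices. There is then a rooted spanning forest of $\mathcal G$ in which every nonroot vertex is a function of its parent and only one component is nonconstant. The variables are Markov on this forest, and hence on $\mathcal G$.

**Proposition 2.** Let $m=k2^{k-1}$ and $l=k+m+1$. If $\mathcal G$ contains $\mathbb T(l,l,l,k+T)$ as a minor, then $\bar\Gamma^*(\mathcal G)$ encodes $\Sigma_{k,T}$.

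*Proof.* Concatenate all subsets of $\{1,\dots,k\}$ into a word $\omega_1\cdots\omega_m$. For $0\le r\le s\le m$, put $S_{rs}=\{\omega_{r+1},\dots,\omega_s\}$. Every subset occurs as some $S_{rs}$.

Name the nested variables on the four legs as follows, with the first line on the leg of length $k+T$:
$$\begin{aligned}
&A^T\subseteq\dots\subseteq A^1=A_0\subseteq A_1\subseteq\dots\subseteq A_k,\\
&C_k\subseteq\dots\subseteq C_0,\\
&P_1\subseteq\dots\subseteq P_k\subseteq B_0\subseteq\dots\subseteq B_m,\\
&D_m\subseteq\dots\subseteq D_0\subseteq Q_k\subseteq\dots\subseteq Q_1.
\end{aligned}$$
Put
$$R_i=(P_i,Q_i),\quad R=(B_m,Q_1),\quad Z_{rs}=(D_r,B_s),\quad U_t=(A^t,C_k,B_0).$$

*The conditions.* For $1\le i\le k$ and every $Z=Z_{rs}$, with $S=S_{rs}$, we require:

**(a)** Any two of $A_i,C_{i-1},R_i$ are independent given the third.

**(b)** $A_{i-1}\perp C_{i-1}$, $\ A_i\le(A_{i-1},C_{i-1})$ and $C_{i-1}\le(C_i,A_i)$.

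**(c)** $A_0\perp R$ and $C_k\perp R$.

**(d)** If $i\in S$, then $A_i\le(A_{i-1},Z)$ and $C_{i-1}\le(C_i,Z)$. If $i\notin S$, then $A_i\perp Z\,|\,A_{i-1}$.

**(e)** $(D_0,B_m)\perp C_k\,|\,(A_k,B_0)$ and $(D_0,B_m)\le(Z,A_k)$.

Let $\Delta$ be the sum of the corresponding conditional mutual informations. For each $S$, choose $r,s$ with $S_{rs}=S$, and define
$$\pi(g)_{S,t}=H(Z_{rs}|U_t)-H(Z_{rr}|U_t).\tag{5}$$

*Decoding.* Let $g$ be almost entropic with $\Delta=0$. By (a) and Lemma 3, we can adjoin $W=(W_1,\dots,W_k)$ so that $W_i$ is a function of each of $A_i,C_{i-1},R_i$, and $A_i\perp C_{i-1}\,|\,W_i$. By (b),
$$H(A_i|A_{i-1},W_i)=H(A_i|A_{i-1},W_i,C_{i-1})=0,$$
and symmetrically $H(C_{i-1}|C_i,W_i)=0$. Hence
$$A_i\equiv(A_0,W_{\le i}),\qquad C_i\equiv(C_k,W_{>i}).$$
Since $W_i\le C_{i-1}$ and $C_{i-1}\perp A_{i-1}$, the variables $A_0,W_1,\dots,W_k$ are independent.

Fix $Z=Z_{rs}$ and $S=S_{rs}$. Put $e_i=0$ for $i\in S$, and $e_i=H(W_i)$ otherwise. Both $W$ and $Z$ are functions of $R$. By (c), conditioning on $A_0$ alone, or on $C_k$ alone, does not affect their joint entropies. So (d) gives
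$$H(W_i|W_{<i},Z)=e_i,\qquad H(W_i|W_{>i},Z)\le e_i.$$
By submodularity and the chain rule,
$$H(W_i|Z)\le H(W_{\le i}|Z)+H(W_{\ge i}|Z)-H(W|Z)\le e_i.$$
Thus $W_S\le Z$. Also $H(W|Z)=\sum_ie_i=H(W|W_S)$, so $Z\perp W\,|\,W_S$.

Next, expand
$$I(Z\wedge W,A_0,C_k|W_S,B_0)=I(Z\wedge W|W_S,B_0)+I(Z\wedge A_0|W,B_0)+I(Z\wedge C_k|A_k,B_0).$$
The first term vanishes because $B_0\le Z$ and $Z\perp W\,|\,W_S$. The second vanishes by (c), and the third by (e). Since $B_0\subseteq U_t\subseteq(A_0,C_k,B_0)$, it follows that
$$H(Z|W_S,U_t)=H(Z|A_k,C_k,B_0)=H(D_0,B_m|A_k,C_k,B_0).$$
The last equality uses (e). Its right side does not depend on $r$ or $s$. Since $W_S\le Z$, formula (5) becomes
$$\pi(g)_{S,t}=H(W_S|U_t).$$
The $U_t$ are nested, so the array on the right lies in $\Sigma_{k,T}$. Lemma 4 now gives property 1 of Definition 2, with $\delta=C\Delta$.

*Realisation.* Let $Y_1,\dots,Y_k,\Phi_1,\dots,\Phi_T$ take values in $\mathbb Z_q$. Choose
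$$V,J\in\mathbb Z_q^k,\qquad L\in\mathbb Z_q^m,\qquad \alpha,\gamma\in\mathbb Z_q^{k+T}$$
uniformly, independent of each other and of $(Y,\Phi)$. Put $\beta=\alpha+\gamma+(Y-V,\Phi)$. Any two of $\alpha,\beta,\gamma$ are jointly uniform and independent of $(V,J,L,Y,\Phi)$. Write $\alpha=(\alpha_0,\alpha_1,\dots,\alpha_T)$, with $\alpha_0\in\mathbb Z_q^k$, and set
$$\begin{aligned}
A^t&=(\alpha_0,\alpha_t,\dots,\alpha_T),& A_i&=(\alpha,V_{\le i}),& C_i&=(\gamma,V_{>i}),\\
P_i&=J_{\le i},& B_s&=(J,\beta,L_{\le s}),\\
D_r&=(L_u+V_{\omega_u})_{u>r},& Q_i&=\big(D_0,(J_j+V_j)_{j\ge i}\big).
\end{aligned}$$

We check the conditions.

-is equivalent to $V_i$ together with noise independent of $(\alpha,\gamma,V)$: this describes $R_i$, and gives (a).
- Condition (b) is immediate.
- We have $R\equiv(V,J,L,\beta)$, which gives (c).
- The variable $Z_{rs}$ is equivalent to $V_S$ together with $\big(J,\beta,L_{\le s},(L_u+V_{\omega_u})_{u>s}\big)$. The latter tuple is independent of $(\alpha,V)$, which gives (d).
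- Given $(A_k,B_0)$, both $Z_{rs}$ and $(D_0,B_m)$ are equivalent to $L$, which is independent of $(A_k,B_0,C_k)$. This gives (e).

The variable $U_t$ is equivalent to $(Y-V,F_t)$ together with noise independent of $(Y,\Phi,V,L)$. Consequently, (5) equals
$$H(V_S|Y-V,F_t)=H(Y_S|F_t),$$
because $Y-V$ is independent of $(Y,\Phi)$.

For a general member of $\Sigma_{k,T}$, apply this construction to the approximations in (F4). The normalised entropy functions are bounded members of $\bar\Gamma^*(\mathcal G)$. A subsequential limit gives property 2. □

**Theorem 2. (Four leaves are universal)** There is an absolute constant $c$ with the following property. For every $n\ge2$ and every graph $\mathcal G$ containing $\mathbb T(c,c,c,c+n2^n)$ as a minor, $\bar\Gamma^*(\mathcal G)$ encodes $\bar\Gamma^*_n$.

*Proof.* Take $k=82$ and $c=l$ in Proposition 2. Apply Theorem 1 and Lemma 1. □

### 3.3. Summary

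**Theorem 3. (Classification of Markov trees)** Let $\mathcal G$ be a tree.

*Case 1:* $\mathcal G$ has at most three leaves. Then the closed entropy region of every subdivision of $\mathcal G$ is polyhedral, and does not encode $\bar\Gamma^*_4$.

*Case 2:* $\mathcal G$ has at least four leaves. Subdivide four pendant edges into paths of length $c$. For every $n\ge2$, lengthening any one of these paths by $n2^n$ gives a tree whose closed entropy region encodes $\bar\Gamma^*_n$.

*Proof.* In Case 1, Ke and Chen [8, Theorem 8] show that every integer polymatroid satisfying the Markov conditions is entropic. The region is therefore the polyhedral cone of these polymatroids. Linear images of its faces are polyhedral, whereas $\bar\Gamma^*_4$ is not [11]. Case 2 follows from Theorem 2. □

## 4. EXTENSIONS

### 4.1. General Markov random fields

Since only one chain has to be long, universality is forced in every large graph with enough branching.

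**Theorem 4.** Let $n\ge2$. If a connected graph $\mathcal G$ has at least $2n(n2^n+1)$ vertices and a subtree with 164 leaves, then $\bar\Gamma^*(\mathcal G)$ encodes $\bar\Gamma^*_n$.

*Proof.* Extend the subtree to a spanning tree. This does not reduce the number of leaves.

Suppose the spanning tree has at least $n$ leaves. Any $n$ random variables can be placed on $n$ leaves, with their joint variable on every nonleaf vertex and constants on the other leaves. Restriction to these $n$ leaves is then an encoding with $\delta=0$.

Otherwise, the spanning tree has fewer than $2n$ vertices of degree other than two. Its vertices of degree two form fewer than $2n$ paths, so one of these paths has at least $n2^n$ vertices. Take $T$ consecutive vertices on it, with $T$ as in Theorem 1. Removing them leaves two subtrees, one of which contains at least 82 leaves of the spanning tree.

The nonleaf vertices of the spanning tree in that subtree form a connected set. This set is adjacent to those leaves and to one end of the chosen path. Place $Y_1,\dots,Y_{82}$ on 82 of the leaves, $F_1,\dots,F_T$ along the path starting from that end, and all these variables on the connected set. Put constants elsewhere. The result is an MRF on $\mathcal G$.

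Reading the entropies of the 82 leaves, conditioned on final segments of the path, therefore maps $\bar\Gamma^*(\mathcal G)$ onto $\Sigma_{82,T}$. Apply Theorem 1 and Lemma 1. □

### 4.2. Information inequalities

**Corollary 1.** Let $\mathcal G$ and $n$ be as in Theorem 2 or Theorem 4, and let $(\pi,\delta)$ be the encoding. For every coefficient vector $b$, the inequality $b\cdot h\ge0$ holds for all $n$ random variables if and only if
$$b\cdot\pi(g)+\|b\|_1\,\delta(g)\ge0\tag{6}$$
holds for the entropy function $g$ of every MRF on $\mathcal G$.

*Proof.* If $b\cdot h\ge0$ on $\bar\Gamma^*_n$, property 1 of Definition 2 gives (6). Conversely, (6) extends to $\bar\Gamma^*(\mathcal G)$ by linearity and continuity. Property 2 then gives $b\cdot h\ge0$ on $\bar\Gamma^*_n$. □

**Corollary 2.** There is a fixed tree with four leaves for which it is undecidable whether a given linear information inequality with integer coefficients holds for all MRFs on the tree. For every tree with at most three leaves, the problem is decidable.

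*Proof.* By [4, Theorem 2], there is a fixed $d$ for which validity of integer linear inequalities in the joint entropies of $d$ random variables is undecidable. Apply Corollary 1 to $\mathbb T(c,c,c,c+d2^d)$ and clear denominators. For at most three leaves, the problem is a linear program by [8]. □

## 5. CONCLUSION

We have shown that a fixed number of variables observed along one Markov chain encodes every closed entropy region. The same holds for Markov trees with four leaves, even when three legs have a fixed length. Thus the polymatroid description of Markov trees is exact up to three leaves, while a description of the closed entropy regions of all trees with four leaves would describe $\bar\Gamma^*_n$ for every $n$.

We have not tried to minimise the constants 82 and $c$. Our results do not decide whether three long legs and one further leaf suffice, or whether the linear inequalities of $\bar\Gamma^*_4$ itself are decidable.
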